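\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\princ}{\textnormal{\textsc{Principal}}}
\newcommand{\opt}{\textnormal{\textsc{Opt}}}
\newcommand{\forced}{\textnormal{\textsc{Forced}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Limits of Overlap in Adversarial Multi-Agent Delegated Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
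\maketitle

\begin{abstract}
A \emph{principal} wants the best of many independent stochastic solutions and delegates the search to $k$ \emph{agents} without payments. Bechtel and Dughmi showed that if the search space is shuffled among the agents, then a threshold mechanism loses only an $O(\ln k/k)$ fraction of the first-best utility. This holds even for \emph{adversarial} agents, whose only restraint is that they keep open the possibility of winning.

We determine how far this can be improved when the principal chooses who searches where, may give each element to as many as $d$ agents, and may use any deterministic one-round mechanism. Against adversarial agents, the optimal worst-case loss as $k\to\infty$ is
\[
d!\left((1+o(1))\,\frac{d\ln(k/d^2)}{k}\right)^{d}\quad\text{for } d=o(\sqrt k),
\qquad\qquad
e^{-\Theta(\sqrt k)}\quad\text{for } d=\Omega(\sqrt k).
\]
The second bound applies even if every agent sees everything. The case $d=1$ shows that the guarantee of Bechtel and Dughmi is optimal for adversarial agents, including its leading constant. The impossibility results extend to strategic agents, provided that the principal uses a single-proposal mechanism and, when $d\ge2$, that each agent is absent with some positive probability, however small.
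\end{abstract}

\section{Introduction}

``Get a second opinion'' is the usual advice for someone who must rely on an expert with interests of his own. It is less clear how much the second opinion is worth, or the third, or the hundredth. In this paper we answer that question for delegated search, where a \emph{principal} asks untrusted \emph{agents} to find a solution for her and cannot use money to align their interests with hers.

As an illustration, suppose that your company plans to acquire one startup and retains several scouts. You give each scout a list of candidates and a standard to meet, and each scout comes back with at most one recommendation. Scouts have their own favorites. You may therefore miss the best startup for two reasons: it falls short of your standard, or its scout has another qualified candidate that he likes more. Placing each startup on several lists gives it several chances of being recommended. It also makes every list longer, so that each scout is more likely to have an alternative. How should you draw up the lists, and how well can you hope to do?

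Bechtel and Dughmi \cite{BD} studied this problem with disjoint lists. They measure performance by the \emph{delegation gap}, the worst-case fraction of the first-best expected utility that the principal can secure. For $k$ symmetric agents, and also for a pool of elements shuffled at random among $k$ agents, they prove that the gap is at least $1-O(\ln k/k)$. For symmetric agents they prove that it is at most $1-1/(2k+1)$, and they ask which bound is tight. We show that in their adversarial model the first bound is tight, and that no other way of splitting the pool improves on shuffling to leading order in the worst case. We then find how much is gained by letting the lists overlap.

\subsection{Overview of Our Models}

In \emph{overlapping multi-agent delegation} (Definition~\ref{def:model}), there is a pool of elements with independent random outcomes. The principal assigns each element to at most $d$ of the $k$ agents, all of whom observe the same realization of it. We call $d$ the \emph{overlap}; it bounds the factor by which search effort is duplicated. The agents send signals simultaneously, and the principal accepts at most one outcome. Our impossibility results hold for every assignment, so the case $d=1$ covers the symmetric and shuffled models of \cite{BD}.

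As in \cite{BD}, most of our analysis concerns \emph{adversarial} agents (Definition~\ref{def:adv}). Such an agent must send a signal that could make him the winner, if he has one, and otherwise he abstains. Subject to this rule, he acts against the principal. A guarantee in this model does not depend on what agents prefer or on what they believe about each other. We write $\eps(k,d)$ for the fraction of the first-best utility that the best mechanism loses on the worst pool, so that the delegation gap is $1-\eps(k,d)$.

We also consider \emph{strategic} agents (Definition~\ref{def:strat}) in \emph{single-proposal} mechanisms, where each agent submits at most one outcome from an announced acceptable set and the best submission wins. Here we allow each agent to be absent with some probability $\eta$.

\subsection{Overview of Our Results}

Our main result (Corollary~\ref{cor:main}) describes the adversarial loss across the range of overlaps. As $k\to\infty$,
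\[
\eps(k,d)=
\begin{cases}
d!\left((1+o(1))\,\dfrac{d\ln(k/d^2)}{k}\right)^{d} & \text{if } d=o(\sqrt k),\\[2ex]
e^{-\Theta(\sqrt k)} & \text{if } d=\Omega(\sqrt k).
\end{cases}
\]
Thus the loss is asymptotic to $\ln k/k$ with one opinion per element, to $8(\ln k/k)^2$ with two, and to $162(\ln k/k)^3$ with three. Beyond about $\sqrt k$ opinions, further overlap can improve only the constant in the exponent.

The guarantee comes from a threshold mechanism (Theorem~\ref{thm:guarantee}). The agents form $d$ teams, the pool is shuffled independently within each team, and successive teams receive more lenient thresholds. The factor $d!$ comes from the spacing of these thresholds.

Most of the work is in two impossibility results, both of which use identically distributed elements. The first (Theorem~\ref{thm:barrier}) states that, for every $k$ and with unlimited overlap, the loss is at least $e^{-\pi\sqrt{k/3}}/(200k)$. Its proof measures how much protection against being overlooked an agent gives to each outcome. The total that one agent can supply is at most $\pi^2/6$, whatever his acceptable set. The second (Theorem~\ref{thm:sharp}) matches our mechanism when $d=o(\sqrt k)$. It shows that any good mechanism must be about as lenient as ours in order to capture ordinary outcomes, and that this leniency lets agents withhold a rare outcome of very high value.

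Taking $d=1$ shows that the adversarial delegation gap in the symmetric and shuffled models is $1-(1+o(1))\ln k/k$ (Corollary~\ref{cor:disjoint}). This answers the first open question of \cite{BD} for adversarial agents, and for strategic agents in single-proposal mechanisms. For $d\ge2$, the impossibility results hold for strategic agents in single-proposal mechanisms whenever $\eta>0$, and the guarantee weakens by at most $\eta$ (Corollary~\ref{cor:strategic}). Remark~\ref{rem:limits} explains why these restrictions are needed in the strategic case.

\subsection{Related Work}

The theory of delegation goes back to Holmstr\"om \cite{Hol}, and the project-choice formulation is due to Armstrong and Vickers \cite{AV}. Kleinberg and Kleinberg \cite{KK} introduced the comparison with the first-best utility and connected it to prophet inequalities such as that of Samuel-Cahn \cite{SC}. Later single-agent work treats combinatorial constraints \cite{BD21}, including a recent optimal factor of $1/2$ for matroids \cite{ABHM}. Hajiaghayi and Shin \cite{HS} give an overview of the area.

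Our techniques owe something to hashing and group testing. The assignment in our mechanism is that of a partitioned Bloom filter \cite{Bloom}. In group testing, M\'ezard and Toninelli \cite{MT} and Aldridge \cite{Ald} use a correlation inequality, followed by averaging, to show that some item is likely to be masked in all of its tests. Our impossibility proofs start from the same idea. In our setting an outcome is masked only by \emph{worse} outcomes, and the principal may treat each value of each element differently. The ordering by value is responsible for the constants $\pi^2/6$ and $d!$.

The closest work is that of Hajiaghayi, Rezaei and Shin \cite{HRS}, who introduced multi-agent delegated search, and of Bechtel and Dughmi \cite{BD}. From the latter we take the adversarial and shuffled models, as well as the use of geometrically spaced utilities to make strategic agents behave adversarially. To our knowledge, the bounds of \cite{BD} were the best available in the adversarial model, and overlapping assignments have not been studied in it. Result numbers for \cite{BD} refer to its arXiv version.

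\section{Model}

We begin with the game and then describe the two kinds of agents.

\begin{definition}[Overlapping Multi-Agent Delegation]\label{def:model}
A \emph{pool} is a finite set $E$ of elements. Each element $a$ has an independent random outcome $V(a)$ with a known distribution, and different elements have disjoint sets of outcomes. An outcome $\omega$ has \emph{value} $x(\omega)\ge0$ to the principal. We write $\opt=\max_a x(V(a))$ and assume that $0<\E[\opt]<\infty$.

Let $1\le d\le k$. A \emph{mechanism} for $k$ agents with \emph{overlap} $d$ consists of
\begin{enumerate}
\item \emph{portfolios} $E_1,\dots,E_k\subseteq E$, with each element in at most $d$ of them;
\item a set of signals for each agent, one of which is called \emph{abstention}; and
\item a function $g$ that maps each profile of signals to a pair $(i,\omega)$ or to rejection.
\end{enumerate}
Agent $i$ observes $V(a)$ for all $a\in E_i$ and is called a \emph{holder} of these elements. The agents then send signals simultaneously. If $g$ returns $(i,\omega)$ and agent $i$ observed $\omega$, then $i$ \emph{wins} and the principal's utility is $\princ=x(\omega)$. Otherwise nobody wins and $\princ=0$.
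\end{definition}

The adversarial agents of \cite{BD} act only in ways that leave them some possibility of winning. We formalize this as follows.

\begin{definition}[Adversarial Agents]\label{def:adv}
Given an agent's observations, a signal is \emph{viable} if it makes him win against some signals of the other agents. A strategy, which maps his own observations to a signal, is \emph{admissible} if it sends a viable signal whenever there is one and abstains otherwise. The \emph{loss} of a mechanism is the supremum of $1-\E[\princ]/\E[\opt]$ over profiles of admissible strategies.
\end{definition}

Let $\eps(k,d)$ be the supremum over pools of the infimum of the loss over mechanisms with $k$ agents and overlap $d$. It is nonincreasing in $d$. Our mechanisms are deterministic. A lottery over mechanisms whose result is announced in advance does no better than the best mechanism in its support.

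The models of \cite{BD} have overlap $1$, and their portfolios are not chosen by the principal. In the \emph{agent-symmetric} model the portfolios are identically distributed, and in the \emph{fully-symmetric} model so are all of the elements. In the \emph{shuffled} model each element independently goes to a uniformly random agent, and the principal does not see the assignment.

\subsection{Mechanisms}

Our guarantees use only the following simple mechanisms \cite{KK,HRS,BD}.

\begin{definition}[Single-Proposal and Threshold Mechanisms]
In a \emph{single-proposal mechanism}, agent $i$ is given a set $R_i$ of \emph{acceptable} outcomes of elements in $E_i$. He either abstains or proposes an acceptable outcome that he observed. The most valuable proposal wins, with ties broken in a fixed order. In a \emph{threshold mechanism}, $R_i$ is defined by one threshold on value, weak or strict, for each element of $E_i$.
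\end{definition}

Here the viable signals are exactly the acceptable outcomes that the agent observed. Call an outcome \emph{forced} if it is the only acceptable outcome observed by some agent. Let $\forced$ be the largest value of a forced outcome, or $0$ if there is none. Then $\princ\ge\forced$ under every admissible profile.

\begin{definition}[Strategic Agents]\label{def:strat}
In a single-proposal mechanism with \emph{strategic} agents, agent $i$ receives utility $y_i(\omega)>0$ if he wins with $\omega$, and $0$ if he does not win. Each agent is \emph{absent} with probability $\eta\in[0,1)$, independently of everything else and without the others' knowledge. Absent agents abstain, and the rest play a Bayes--Nash equilibrium. The benchmark remains $\E[\opt]$.
\end{definition}

\section{Strategic Agents}

Two lemmas transfer our adversarial bounds to strategic agents. The first deals with guarantees.

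\begin{lemma}[Transferring Guarantees]\label{lem:transfer1}
In every equilibrium of a single-proposal mechanism, $\E[\princ]\ge(1-\eta)\,\E[\forced]$.
\end{lemma}

\begin{proof}
Consider a present agent whose only acceptable observed outcome is $\omega$. If proposing $\omega$ wins with positive probability given his observations, then he proposes it. If not, then almost surely another agent proposes something at least as valuable. In both cases $\princ\ge x(\omega)$ almost surely. Apply this to the first agent who has a forced outcome of value $\forced$. His identity depends only on the outcomes, so given the outcomes he is present with probability $1-\eta$.
\end{proof}

The second lemma adapts \cite[Lemma 3.3]{BD}. For a single-proposal mechanism $M$, let $M^+$ be the mechanism obtained by making all outcomes of value $0$ unacceptable.

\begin{lemma}[Transferring Impossibilities]\label{lem:transfer2}
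Suppose that $\eta>0$ or $d=1$. Fix a pool with finitely many outcomes and $\Pr[\opt=0]>0$. There is a utility function $y$, common to all agents and depending only on value, with the following property. In every equilibrium of every single-proposal mechanism $M$ with overlap $d$, the quantity $1-\E[\princ]/\E[\opt]$ is at least the adversarial loss of $M^+$.
\end{lemma}

\begin{proof}
Let $P=\eta^{k-1}$ if $\eta>0$, and let $P=\Pr[\opt=0]$ otherwise. Given an agent's observations, any proposal of positive value wins with probability at least $P$. In the first case, it wins when all other agents are absent. In the second case $d=1$, and it wins when all elements outside his portfolio have value $0$.

Let $x_1>\dots>x_N$ be the positive values. Set $y=(2/P)^t$ on outcomes of value $x_t$, and $y=1$ on outcomes of value $0$. Suppose that $x_t$ is the least positive value among an agent's acceptable observed outcomes. Proposing an outcome of that value earns him at least $P(2/P)^t=2(2/P)^{t-1}$ in expectation, and any other action earns at most $(2/P)^{t-1}$. So in equilibrium he proposes an outcome of value $x_t$ whenever he is present. This is the admissible behavior in $M^+$ that is worst for the principal, and absences can only lower her utility further.
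\end{proof}

\section{Adversarial Agents}

We first give the mechanism and then prove that it cannot be substantially improved. Throughout, we write
\[
L=\ln(k/d^2).
\]

\begin{theorem}[Threshold Guarantee]\label{thm:guarantee}
Let $d^2<k$ and $q=\lfloor k/d\rfloor$. Every pool has a threshold mechanism with $k$ agents and overlap $d$ for which $\E[\forced]\ge(1-\gamma)\,\E[\opt]$, where
\[
\gamma=d!\left(\frac{L+1}{q}\right)^{d}\left(1+\frac{1}{1-e^{-L}}\sum_{r=1}^{d}\left(\frac{e}{L+1}\right)^{r}\right).
\]
In particular, $\eps(k,d)\le\gamma$.
\end{theorem}

\begin{proof}
We construct a lottery over threshold mechanisms that satisfies the bound on average. Some mechanism in the lottery then satisfies it as well.

To break ties, draw independent uniform variables $U_a\in[0,1]$ and order the pairs $W_a=(x(V(a)),U_a)$ lexicographically. Let $F$ be the distribution function of $\max_aW_a$ in this order. Define the \emph{depth} of $a$ to be $S_a=-\ln F(W_a)$, so that better outcomes have smaller depth, and let $S=\min_aS_a$. The depths are independent. By the probability integral transform, $F(\max_aW_a)$ is uniform, and so
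\begin{equation}\label{eq:exp}
\prod_{a}\Pr[S_a>s]=\Pr[S>s]=e^{-s}\qquad(s\ge0).
\end{equation}
It follows that no $S_a$ has a finite atom. Hence almost surely a unique element has depth $S$, and its value is $\opt$.

Form $d$ disjoint teams of $q$ agents. Within each team, give each element to a uniformly random member, independently across elements and teams. An outcome is acceptable from its holder in team $j$ if its depth is at most $jL$. For fixed $U_a$, this is a threshold on the value of $a$.

Let $B$ be the event that the outcome of depth $S$ is not forced. Condition on element $a$ having the least depth and on $S_a=s$. The other depths are then independent, each conditioned to exceed $s$. For $\theta\ge s$, equation~\eqref{eq:exp} and the inequality $1-u\le-\ln u$ give
\begin{equation}\label{eq:rate}
\sum_{b\ne a}\Pr[S_b\le\theta\mid S_b>s]\le-\sum_b\ln\frac{\Pr[S_b>\theta]}{\Pr[S_b>s]}=\theta-s.
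\end{equation}

Suppose that $rL\le s<(r+1)L$ for an integer $0\le r<d$, and let $m=d-r$. The outcome of $a$ is acceptable in teams $r+1,\dots,d$. For $B$ to occur, there must be elements $b_1,\dots,b_m\ne a$, not necessarily distinct, such that $b_j$ has depth at most $(r+j)L$ and shares its holder in team $r+j$ with $a$. By a union bound, the conditional probability of $B$ is at most
\[
q^{-m}\sum_{b_1,\dots,b_m\ne a}\Pr\big[S_{b_j}\le(r+j)L\text{ for all }j\big],
\]
where these probabilities are also conditional. Fix $b_1,\dots,b_{m-1}$ and sum over $b_m$. At most $m-1$ choices repeat an earlier element, and each contributes a factor of at most $1$. By independence and \eqref{eq:rate}, the other choices together contribute a factor of at most $mL$. Repeating this for $b_{m-1},\dots,b_1$ bounds the conditional probability of $B$ by
\[
q^{-m}\prod_{j=1}^m(jL+j-1)\le\varphi_m,\qquad\text{where }\varphi_m=m!\left(\frac{L+1}{q}\right)^m.
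\]
For $s\ge dL$ we use the trivial bound $\varphi_0=1$.

Now let $\theta\in[0,\infty]$. Depths in $[L,\theta)$ exist only if $\theta>L$, in which case $1-e^{-\theta}\ge1-e^{-L}$. Therefore
\[
\Pr[B\text{ and }S<\theta]\le(1-e^{-\theta})\left(\varphi_d+\frac1{1-e^{-L}}\sum_{r=1}^de^{-rL}\varphi_{d-r}\right).
\]
Since $qe^{-L}\le d$ and $d!/(d-r)!\ge(d!)^{r/d}\ge(d/e)^r$, we have
\[
\frac{e^{-rL}\varphi_{d-r}}{\varphi_d}=\frac{(d-r)!}{d!}\left(\frac{qe^{-L}}{L+1}\right)^r\le\left(\frac e{L+1}\right)^r.
\]
Thus $\Pr[B\text{ and }S<\theta]\le\gamma\Pr[S<\theta]$.

Finally, given $v\ge0$, choose $\theta$ with $e^{-\theta}=\Pr[\opt\le v]$. The event $\opt\le v$ implies $S\ge\theta$ and has the same probability, so the two agree almost surely. Hence $\Pr[B\text{ and }\opt>v]\le\gamma\Pr[\opt>v]$. Integrating over $v$ gives $\E[\opt-\forced]\le\E[\opt\cdot\mathbf 1_B]\le\gamma\,\E[\opt]$.
\end{proof}

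We turn to the impossibility results. Both use many identically distributed elements, each of which is rarely worth anything.

\begin{definition}[Layered Pool]\label{def:layered}
Fix a \emph{width} $w>0$, values $x_1>\dots>x_N>x_{N+1}=0$, and a number of elements $n$. For each element $a$ and each \emph{level} $t\in\{1,\dots,N\}$, the pair $(a,t)$ is \emph{active} independently with probability $1-e^{-w/n}$. The outcome of $a$ is its active pair $(a,t)$ of smallest level, which has value $x_t$. If $a$ has no active pair, it has a \emph{null} outcome of value $0$.
\end{definition}

We give each pair $\omega=(a,t)$ \emph{mass} $w/n$ and \emph{depth} $s(\omega)=wt$. Integrals over sets of pairs are sums weighted by mass, and $|G|$ is the mass of a set of pairs $G$. Each level has mass $w$.

Fix any mechanism for a layered pool. Let $m_i$ be the fraction of elements that lie in $E_i$, so that $\sum_im_i\le d$. Let $R_i$ be the set of pairs $\omega=(a,t)$ with $a\in E_i$ for which $g$ returns $(i,\omega)$ on some profile of signals. For a single-proposal mechanism, these are the acceptable outcomes of positive value. For $0\le t\le N$, let $\lambda_{i,t}$ be the mass of the pairs in $R_i$ of level greater than $t$. These are the pairs that agent $i$ can use to mask an outcome of level $t$.

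Let $h(\lambda)=-\ln(1-e^{-\lambda})$, with $h(0)=\infty$. This function is positive and decreasing, and Proposition~\ref{prop:h} in the appendix collects the other facts we need about it. For a pair $\omega$ of level $t$, define its \emph{protection} $Y(\omega)$, and define the quantity $\Psi$, by
\[
Y(\omega)=\sum_{i:\,\omega\in R_i}h(\lambda_{i,t}),
\qquad\qquad
\Psi=\int(x_t-x_{t+1})\,e^{-s(\omega)-Y(\omega)}\dd\omega.
\]
The next lemma shows that a pair is masked with probability at least $e^{-Y}$, and that $\Psi$ bounds the principal's regret from below.

\begin{lemma}[Masking]\label{lem:mask}
For every mechanism on a layered pool, some admissible profile has
\[
\E[\opt-\princ]\ge\Psi-\kappa/n,
\]
where $\kappa$ depends only on $k$, $w$, $N$ and $x_1$.
\end{lemma}

\begin{proof}
For each $\omega\in R_i$, fix a signal $\sigma_i(\omega)$ that agent $i$ sends in some profile on which $g$ returns $(i,\omega)$. If $g$ can return $i$ together with the null outcome of some element $a_i\in E_i$, then fix one such element and let his \emph{default} be his signal in one such profile. Otherwise let his default be abstention.

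Consider the following strategy. If agent $i$ observes outcomes in $R_i$, he \emph{nominates} the least valuable one $\omega$, breaking ties in a fixed order, and sends $\sigma_i(\omega)$. Otherwise he sends his default. This obeys the rule in Definition~\ref{def:adv} except possibly when $a_i$ exists and is not null. We can therefore make the profile admissible by changing it on an event of probability at most $kNw/n$, and it suffices to analyze the unchanged profile.

First we show that the principal gains little by guessing. Suppose that $V(a)=\omega$ is not null and that nobody nominates $\omega$. Replacing $V(a)$ by the null outcome changes no signal. Hence
\[
\Pr[g\text{ names }\omega,\ V(a)=\omega,\text{ and nobody nominates }\omega]
\le\frac{\Pr[V(a)=\omega]}{\Pr[V(a)\text{ is null}]}\,\Pr[g\text{ names }\omega].
\]
The ratio on the right is at most $we^{Nw}/n$. Summing over $\omega$, we find that except with probability $we^{Nw}/n$, the principal receives either $0$ or the value of a nominated outcome.

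For a pair $\omega$ of level $t$, let $D_\omega$ be the event that
\begin{enumerate}
\item $\omega$ is active and no other pair of level at most $t$ is active, and
\item every $R_i$ that contains $\omega$ also contains an active pair of level greater than $t$.
\end{enumerate}
These events are disjoint for different $\omega$. The first condition has probability $(e^{w/n}-1)e^{-wt}\ge(w/n)e^{-s(\omega)}$. The second is independent of the first and is an intersection of increasing events. By Harris's inequality \cite{Har}, an intersection of increasing events of independent Bernoulli variables has probability at least the product of their probabilities. So the second condition has probability at least $\prod_{i:\,\omega\in R_i}(1-e^{-\lambda_{i,t}})=e^{-Y(\omega)}$.

Except with probability $(Nw)^2/n$, no element has two active pairs, and then every active pair is an outcome. In that case, on $D_\omega$ we have $\opt=x_t$, while every nominated outcome has value at most $x_{t+1}$. Summing $(x_t-x_{t+1})\Pr[D_\omega]$ over $\omega$ gives at least $\Psi$. Each of the three events that we set aside changes the bound by at most $x_1$ times its probability.
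\end{proof}

By enlarging $R_i$, the principal lets agent $i$ protect more pairs, but she weakens his protection of the better ones. The next lemma turns this tradeoff into a budget.

\begin{lemma}[Protection Budget]\label{lem:budget}
For every mechanism with overlap $d$ on a layered pool, there is a set $X$ of pairs with $|X|\le2wd$ that has the following property. For every agent $i$ and every nonincreasing $\psi:(0,\infty)\to[0,\infty)$,
\[
\int_{R_i\setminus X}\psi(\lambda_{i,t})\dd\omega\le\int_0^\infty\psi(\lambda)\dd\lambda,
\]
where $t$ denotes the level of $\omega$.
\end{lemma}

\begin{proof}
The mass of $R_i$ at level $t$ is $\lambda_{i,t-1}-\lambda_{i,t}\le wm_i$. Let $X_i$ consist of the pairs in $R_i$ whose level $t$ satisfies $\lambda_{i,t}<wm_i$. If $X_i$ is nonempty and $t$ is its smallest level, then $|X_i|\le wm_i+\lambda_{i,t}\le2wm_i$. So $X=\bigcup_iX_i$ has mass at most $2wd$.

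To each level $t$ with $\lambda_{i,t}\ge wm_i$, associate the interval $(\lambda_{i,t}-wm_i,\ \lambda_{i,t-1}-wm_i]$. Its length is the mass of $R_i$ at level $t$. It lies in $(0,\lambda_{i,t}]$, where $\psi\ge\psi(\lambda_{i,t})$. These intervals are disjoint, and summing over them gives the inequality.
\end{proof}

These two lemmas already show that no amount of overlap brings the loss below $e^{-O(\sqrt k)}$.

\begin{theorem}[Impossibility for Unlimited Overlap]\label{thm:barrier}
For every $k\ge1$ there is a layered pool on which every mechanism with $k$ adversarial agents, whatever its overlap, has loss at least $e^{-\pi\sqrt{k/3}}/(200k)$.
\end{theorem}

\begin{proof}
Let $\beta=\pi\sqrt{k/3}$ and $T=\lceil\beta\rceil+3$, so that $5\le T\le\beta+4$. Take $w=1/k$, $N=kT$ and $x_t=N+1-t$. The total mass is $T$, and $\E[\opt]\le kT$.

Let $G$ be the complement of the set $X$ in Lemma~\ref{lem:budget}. Since $d\le k$, we have $|G|\ge T-2\ge\beta$. Applying the lemma with $\psi=h$ to each agent gives $\int_GY\le k\pi^2/6=\beta^2/2$. We also have $\int_Gs\le T(T+1)/2$. The mean of $s+Y$ on $G$ is therefore at most
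\[
\frac{T(T+1)}{2(T-2)}+\frac\beta2\le\frac{T+5}2+\frac\beta2\le\beta+\frac92.
\]
By Jensen's inequality, $\Psi\ge(T-2)e^{-\beta-9/2}$, and so
\[
\frac{\Psi}{\E[\opt]}\ge\frac{3}{5k}\,e^{-\beta-9/2}>\frac{e^{-\beta}}{151k}.
\]
The theorem follows from Lemma~\ref{lem:mask} by taking $n$ large.
\end{proof}

For smaller overlap we can match Theorem~\ref{thm:guarantee} much more closely. We add a rare outcome of very high value, and we use the remaining levels to force the principal to be lenient.

\begin{theorem}[Impossibility for Bounded Overlap]\label{thm:sharp}
For every $\delta\in(0,1)$ there is an $L_0$ such that the following holds whenever $L=\ln(k/d^2)\ge L_0$. For all sufficiently large $n$, there is a layered pool with $n$ elements on which every mechanism with $k$ adversarial agents and overlap $d$ has loss at least
\[
d!\left((1-\delta)\,\frac{dL}{k}\right)^d.
\]
\end{theorem}

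\begin{proof}
In this proof, $L$ is large and asymptotic notation refers to $L\to\infty$, uniformly in $d$, $n$ and the mechanism. Let
\[
\eps_0=d!\left(\frac{dL}k\right)^d=\frac{d!}{d^d}\,L^de^{-dL}.
\]
Take $w=1/L$, $N=\lfloor dL^2\rfloor$, $x_1=NL^2$, and $x_t=N+1-t$ for $t\ge2$. Then
\[
\E[\opt]\le wx_1+N=N(L+1)\le2dL^3.
\]
By Lemma~\ref{lem:mask}, it suffices to prove that every mechanism satisfies
\begin{equation}\label{eq:goal}
\Psi\ge N(L+1)\,\eps_0\,e^{-o(d)}.
\end{equation}
We may assume that $\Psi\le N(L+1)\eps_0$. Since $x_t-x_{t+1}\ge1$ for all $t$, this gives
\begin{equation}\label{eq:assume}
\int e^{-s-Y}\le2dL^{d+3}e^{-dL}.
\end{equation}
Enlarge the portfolios, leaving the sets $R_i$ unchanged, so that each element $a$ has a set $H(a)$ of exactly $d$ holders. Discard agents with empty portfolios. Now $m_i>0$ and $\sum_im_i=d$, and the proof of Lemma~\ref{lem:budget} applies with these $m_i$.

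\medskip\noindent\emph{Step 1: Most pairs lie in many of the sets $R_i$.}
Let $K=L+3\ln L$, and for $\omega$ of level $t$ let $Z(\omega)=\sum_{i:\,\omega\in R_i}(h(\lambda_{i,t})-K)^+$. Call $\omega$ \emph{good} if
\[
\omega\notin X,\qquad Z(\omega)\le d/L,\qquad\text{and}\qquad s(\omega)+Y(\omega)\ge d(L-6\ln L),
\]
and \emph{bad} otherwise. The first condition fails on mass at most $2d/L$. By Lemma~\ref{lem:budget} and Proposition~\ref{prop:h}, the integral of $Z$ outside $X$ is at most $2ke^{-K}=2d^2/L^3$. So by Markov's inequality, the second condition fails on a further mass of at most $2d/L^2$. By \eqref{eq:assume}, the third fails on mass at most $2dL^{3-5d}\le2d/L^2$. In total, the bad pairs have mass at most $4d/L$.

A good pair $\omega=(a,t)$ satisfies
\begin{equation}\label{eq:capped}
Y(\omega)\le\frac dL+\sum_{i:\,\omega\in R_i}\min\{K,h(\lambda_{i,t})\}.
\end{equation}
If it lies in exactly $\nu$ of the sets $R_i$, then $K\nu\ge d(L-6\ln L)-wt-d/L$. Subtracting this from $Kd$ and using $K\ge L$ gives
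\begin{equation}\label{eq:count}
L(d-\nu)\le wt+10d\ln L.
\end{equation}

\medskip\noindent\emph{Step 2: The principal is lenient.}
For $i\in H(a)$, let $\ell_{a,i}\le dL$ be $w$ times the number of levels $t$ with $(a,t)\in R_i$. Let $\ell_i$ be the average of $\ell_{a,i}$ over $a\in E_i$, so that $|R_i|=m_i\ell_i$. Define
\[
\Delta_a=10d\ln L+w+w\cdot\#\{t:(a,t)\text{ is bad}\}.
\]
By Step 1, the average of $\Delta_a$ over all elements is at most $11d\ln L$. We claim that every set $I\subseteq H(a)$ of $j$ holders satisfies
\begin{equation}\label{eq:major}
\sum_{i\in I}(\ell_{a,i}+\Delta_a)\ge\sum_{r=1}^jrL.
\end{equation}
Indeed, let $\theta_r=rL-10d\ln L$. If $(a,t)$ is good and $wt<\theta_r$, then by \eqref{eq:count} at most $r-1$ holders $i$ of $a$ have $(a,t)\notin R_i$. So for a good pair $(a,t)$, the number of $i\in I$ with $(a,t)\in R_i$ is at least the number of $r\in\{1,\dots,j\}$ with $wt<\theta_r$. For each $r\le d$, at least $\theta_r/w-1$ levels satisfy $wt<\theta_r$. Summing over the good pairs of $a$ and multiplying by $w$ proves \eqref{eq:major}.

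We draw two consequences. First, sort the numbers $\ell_{a,i}+\Delta_a$ for $i\in H(a)$ as $\xi_1\le\dots\le\xi_d$. Then
\[
\sum_{r=1}^d\ln\frac{\xi_r}{rL}\ge\sum_{r=1}^d\frac{\xi_r-rL}{\xi_r}\ge0.
\]
The last step is summation by parts: the weights $1/\xi_r$ are positive and nonincreasing, and the partial sums of $\xi_r-rL$ are nonnegative by \eqref{eq:major}. Let $z=dL^{1/3}$ and note that $\ln(\ell_{a,i}+\Delta_a)\le\ln(\ell_{a,i}+z)+\Delta_a/z$. Averaging over $a$ and using the concavity of the logarithm within each portfolio gives
\begin{equation}\label{eq:logload}
\sum_im_i\ln(\ell_i+z)\ge\ln(d!\,L^d)-\frac{11d^2\ln L}{z}=\ln(d!\,L^d)-o(d).
\end{equation}

Second, call agent $i$ \emph{restricted} if $\ell_i\le dL^{2/3}$. Such an agent has $\ell_{a,i}\le2dL^{2/3}$ on at least half of his portfolio. If exactly $j$ holders of $a$ have $\ell_{a,i}\le2dL^{2/3}$, then \eqref{eq:major} gives $j\le2(2dL^{2/3}+\Delta_a)/L$. Averaging over $a$, we obtain
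\begin{equation}\label{eq:restricted}
\sum_{i\text{ restricted}}m_i=O(dL^{-1/3}).
\end{equation}

\medskip\noindent\emph{Step 3: The best levels have little protection.}
Let $A=L-\ln(2L)-1>0$, and for each agent let
\[
c_i=\frac d{km_i}+\ln\frac{2dL}{\ell_i+z}+5\ln L\cdot\mathbf 1[i\text{ is restricted}].
\]
All three terms are nonnegative. If $i$ is restricted, then
\begin{equation}\label{eq:costr}
K\le A+5\ln L\le A+c_i.
\end{equation}
Suppose instead that $i$ is not restricted, and let $t$ be a level with $wt\le d$. Put $\ell'=\ell_i-d$. Then $\lambda_{i,t}\ge m_i\ell'$, and $\ell'=(1-o(1))(\ell_i+z)$ because $\ell_i>dL^{2/3}$. We also have $d\ell'/k\le Le^{-L}=o(1)$. Using Proposition~\ref{prop:h} and then $\ln u\le u-1$, we get
\begin{align}
h(\lambda_{i,t})&\le\ln\left(1+\frac1{m_i\ell'}\right)
=\ln\frac k{d\ell'}+\ln\left(\frac{d\ell'}k+\frac d{km_i}\right)\notag\\
&\le\ln\frac{k}{2d^2L}+\ln\frac{2dL}{\ell_i+z}+\frac d{km_i}-1+o(1)
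=A+c_i+o(1).\label{eq:costu}
\end{align}

Let $C_a=\sum_{i\in H(a)}c_i\ge0$. Its average over all elements is $\sum_im_ic_i$. There are at most $k$ agents, so \eqref{eq:logload} and \eqref{eq:restricted} bound this average by $C+o(d)$, where
\[
C=d+d\ln(2dL)-\ln(d!\,L^d)=d(1+\ln2)+\ln\frac{d^d}{d!}\le3d.
\]
Observe that $dA+C=\ln(1/\eps_0)$.

\medskip\noindent\emph{Step 4: Averaging.}
We will choose a level $J$ with $wJ=o(d)$, and a set $G$ consisting of a $1-o(1)$ fraction of the pairs of level at most $J$, such that
\begin{equation}\label{eq:onG}
Y(a,t)\le dA+C_a+o(d)\qquad\text{for all }(a,t)\in G.
\end{equation}
Since $C_a\ge0$ and $C\le3d$, the mean of $C_a$ on such a set is at most $C+o(d)$. So the mean of $s+Y$ on $G$ is at most $\ln(1/\eps_0)+o(d)$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int_Ge^{-s-Y}\ge wJ\,\eps_0\,e^{-o(d)}.
\end{equation}

If $d\le L^{1/4}$, take $J=1$ and let $G$ consist of the pairs $(a,1)$ for which $a$ has no restricted holder. By \eqref{eq:restricted}, this omits an $O(L^{-1/12})$ fraction of the first level. Inequality \eqref{eq:onG} follows from \eqref{eq:costu}. Since $(x_1-x_2)w\ge N(L+1)(1-1/L)$, inequality \eqref{eq:jensen} implies \eqref{eq:goal}.

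If $d>L^{1/4}$, take $J=\lceil d\sqrt L\rceil$ and let $G$ consist of the good pairs of level at most $J$. Here $d/\sqrt L\le wJ\le2d/\sqrt L$, so $G$ omits at most a $4/\sqrt L$ fraction of these levels. Inequality \eqref{eq:onG} follows from \eqref{eq:capped}, \eqref{eq:costr} and \eqref{eq:costu}. In this case $N(L+1)/(wJ)\le2L^{7/2}=e^{o(d)}$, so \eqref{eq:jensen} again implies \eqref{eq:goal}.
\end{proof}

Combining the three theorems gives our main result.

\begin{corollary}[Optimal Adversarial Loss]\label{cor:main}
Let $k\to\infty$ and $1\le d\le k$.
\begin{enumerate}
\item If $d=o(\sqrt k)$, then $\eps(k,d)=d!\left((1+o(1))\,d\ln(k/d^2)/k\right)^d$.
\item If $d=\Omega(\sqrt k)$, then $\eps(k,d)=e^{-\Theta(\sqrt k)}$. More precisely, for all large $k$ and all $d\ge0.42\sqrt k$,
\[
e^{-1.82\sqrt k}\le\eps(k,d)\le e^{-0.72\sqrt k}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:guarantee}, Bernoulli's inequality gives $q^d\ge(k/d)^d(1-d/k)^d\ge(k/d)^d(1-e^{-L})$. If $d=o(\sqrt k)$, then $L\to\infty$ and $\gamma\le(1+o(1))\,d!\,(d(L+1)/k)^d$. Together with Theorem~\ref{thm:sharp}, this proves the first part.

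The lower bound on $\eps(k,d)$ in the second part follows from Theorem~\ref{thm:barrier}, because $\pi/\sqrt3<1.82$. For the upper bound, monotonicity lets us replace $d$ by $\min\{d,\lfloor0.42\sqrt k\rfloor\}$. Then $L\ge1.735>e-1$, so the sum in the definition of $\gamma$ is at most $d$. Using $d!\le e\sqrt d\,(d/e)^d$, we get
\[
\gamma=O(d^{3/2})\left((L+1)e^{-L-1}\right)^d\le O(d^{3/2})\,e^{-1.728d}.
\]
Both claims follow, since $1.728\cdot0.42>0.72$.
\end{proof}

Layered pools have finitely many outcomes and satisfy $\Pr[\opt=0]>0$. Lemmas~\ref{lem:transfer1} and~\ref{lem:transfer2} therefore give the following.

\begin{corollary}[Strategic Bounds]\label{cor:strategic}
With strategic agents, the mechanism of Theorem~\ref{thm:guarantee} loses at most a $\gamma+\eta$ fraction of $\E[\opt]$ in every equilibrium. If $\eta>0$ or $d=1$, then for suitable agent utilities the bounds of Theorems~\ref{thm:barrier} and~\ref{thm:sharp} hold in every equilibrium of every single-proposal mechanism with overlap $d$.
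\end{corollary}

We now return to the models with disjoint portfolios.

\begin{corollary}[Symmetric and Shuffled Agents]\label{cor:disjoint}
In each of the agent-symmetric, fully-symmetric and shuffled models, the delegation gap with $k$ adversarial agents is $1-(1+o(1))\ln k/k$. The same holds with strategic agents and $\eta=0$ if the principal is restricted to single-proposal mechanisms.
\end{corollary}

\begin{proof}
Let $p$ be the positive root of $p^k+p=1$. In these models, threshold mechanisms secure at least $p\,\E[\opt]$ against either kind of agent \cite[Theorems 4.3 and 4.6, and Lemma 3.2]{BD}. For $k\ge3$ we have $(1-\ln k/k)^k\le1/k\le\ln k/k$, and hence $p\ge1-\ln k/k$.

For the converse, apply Theorem~\ref{thm:sharp} with $d=1$ and $n$ a multiple of $k$. Splitting the pool equally gives a fully-symmetric instance. For the shuffled model, apply the bound to each realized assignment and average. This is valid because the strategy of agent $i$ in Lemma~\ref{lem:mask} does not depend on the other portfolios. The strategic statement follows in the same way from Lemma~\ref{lem:transfer2}, whose proof does not require an agent to know how the remaining elements are assigned.
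\end{proof}

\begin{remark}[Scope of the Strategic Bounds]\label{rem:limits}
Neither restriction on the strategic impossibility results can be dropped. If $\eta=0$ and two agents hold the whole pool, then the principal can accept everything and break ties in favor of the first agent. There is then an equilibrium in which both propose a best outcome.

Richer mechanisms can also use the preferences of strategic agents. Consider the truthful Myerson-type mechanism of \cite[Definition 2.7]{BD} with virtual values equal to values. It selects a best outcome whenever the two best elements have different holders, so in the shuffled model it loses at most $1/k$. Comparing this with Corollary~\ref{cor:disjoint} shows that the reduction to single-proposal mechanisms quoted in \cite[Lemma 2.5]{BD} does not extend to privately informed strategic agents in the shuffled model. We have not used that reduction.
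\end{remark}

\section{Conclusion and Open Questions}

Against adversarial agents, independent shuffles with graded thresholds are asymptotically optimal for every fixed overlap, and no overlap brings the worst-case loss below $e^{-\Theta(\sqrt k)}$. Several questions remain.
\begin{enumerate}
\item Does $\ln(1/\eps(k,k))/\sqrt k$ converge, and to what? Our bounds place it between $0.72$ and $1.82$ for large $k$.
\item How small can the loss be if the principal consults the agents one at a time and adapts their portfolios to earlier proposals?
\item Lemma~\ref{lem:transfer2} uses utilities of very different sizes. How does the strategic loss of single-proposal mechanisms with $d\ge2$ depend on $\eta$ when the ratio between utilities is bounded?
\item How does the benefit of overlap change when the principal accepts a set of outcomes subject to a constraint?
\end{enumerate}

\appendix
\section{Appendix}

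\subsection{The Protection Function}

\begin{proposition}\label{prop:h}
Let $h(\lambda)=-\ln(1-e^{-\lambda})$. For all $\lambda>0$ and $K\ge0$,
\[
h(\lambda)\le\ln\left(1+\frac1\lambda\right),\qquad
\int_0^\infty h(u)\dd u=\frac{\pi^2}6,\qquad
\int_0^\infty(h(u)-K)^+\dd u\le2e^{-K}.
\]
\end{proposition}

\begin{proof}
The first inequality follows from $e^{h(\lambda)}=1+1/(e^\lambda-1)$ and $e^\lambda-1\ge\lambda$. Integrating the series $h(u)=\sum_{j\ge1}e^{-ju}/j$ term by term gives
\[
\int_K^\infty h(u)\dd u=\sum_{j\ge1}\frac{e^{-jK}}{j^2}.
\]
This equals $\pi^2/6$ when $K=0$ and is at most $2e^{-K}$ in general. Finally, for $u,v>0$ we have $h(u)>v$ if and only if $e^{-u}+e^{-v}>1$, which holds if and only if $u<h(v)$. Hence $\int_0^\infty(h(u)-K)^+\dd u=\int_K^\infty h(v)\dd v$.
\end{proof}

\end{document}
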